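# CoverDICE: Exploration from Distribution Corrections, and Why It Requires a Saddle Point

Claude

*Autonomous unpublished manuscript*

## Abstract

Distribution corrections, the ratios between the occupancy of a target policy and that of logged data, are commonly estimated by solving a min-max problem. For policy evaluation, that problem can often be replaced by a sequence of supervised fits. We show that no such replacement exists when an agent must collect its own data. We work under coverability, which asks only that some unknown distribution cover the candidate policies. We first give an algorithm, CoverDICE, that finds a near-best policy using polynomially many episodes and saddle-point problems. It needs a class of corrections but no class of value functions. Our main result is that every black-box algorithm based on risk minimization has exponential cost in this setting, even if it can minimize arbitrary losses exactly. For horizon $H$ the optimal cost is $2^{\Theta(H)}$, and it remains $2^{\Omega(\sqrt H)}$ when a Bellman-complete value class is also supplied.

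## 1 Introduction

An agent that trains from a replay buffer learns from data produced by many earlier policies. DualDICE, due to Nachum, Chow, Dai and Li [1], reweights such data without knowing those policies. Its derivation ends in a saddle point, and its authors list the use of these weights in training as their first direction for future work.

The theory of training has since advanced through *coverability* [2]. If a good data distribution merely exists, an agent can explore with polynomially many episodes. This was proved for GOLF [3] given a Bellman-complete value class [2], and for GLOW given both a class of corrections and a realizable value class [4].

Two questions remain. First, are corrections enough by themselves? Second, is the min-max structure necessary? GOLF and GLOW both optimize over hypotheses that must withstand every member of a critic class. Elsewhere in reinforcement learning (RL), such nesting can be removed. Corrections for a fixed policy can be learned by iterated supervised fits [5], and fitted Q-iteration solves control once covering data is available [6]. One would like a similar reduction for exploration.

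In this work we answer both questions. Corrections are enough, through an objective close to that of DualDICE. The saddle point, however, cannot be removed. Earlier lower bounds exclude particular oracles, such as regression [7, 8]. Ours excludes all risk-minimization oracles at once, without complexity-theoretic assumptions.

## 2 Background

We consider an episodic Markov decision process (MDP) with horizon $H$, countably many states, a finite action set $A$, initial distribution $\beta$, and rewards in $[0,1]$. States include their time step. For a policy $\pi$, let $d_h^\pi$ be the law of $x_h=(s_h,a_h)$ and let $\rho(\pi)=\mathbb E_\pi\sum_h r_h$. We write $\langle d,f\rangle=\sum_x d(x)f(x)$.

### 2.1 Off-Policy Training under Coverability

The learner starts without data and must compete with a finite class $\Pi$ of deterministic Markov policies. We use the following assumptions from [2, 4].

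**Assumption 1 (Coverability).** There are distributions $\mu_h$, unknown to the learner, such that $d_h^\pi\le C\mu_h$ for all $h$ and all $\pi\in\Pi$.

**Assumption 2 (Realizable corrections).** The learner has a finite class $\mathcal W$ of $[0,\infty]$-valued functions. For all $h$ and $\pi,\pi'\in\Pi$, some member equals $d_h^\pi/d_h^{\pi'}$ wherever these two occupancies are not both zero.

A value class $\mathcal F=\prod_h\mathcal F_h$, with $\mathcal F_{H+1}=\{0\}$, is *Bellman complete* if for every $f\in\mathcal F_{h+1}$ the function $x\mapsto\mathbb E[r_h+\max_a f(s_{h+1},a)\mid x_h=x]$ belongs to $\mathcal F_h$. This implies $Q^*\in\mathcal F$.

### 2.2 Learning with Optimization Oracles

A learner has unlimited private computation and randomness. It sees its actions and rewards, and it accesses states through the given function classes. It pays for the following operations, which it may interleave freely, even within an episode.

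- An **episode** costs 1.
- A **probe** evaluates one member of a given class at a state already observed, with any action. It costs 1.
- A **minimization call** specifies a finite ordered set $\Theta$ and a deterministic procedure that computes $L(\theta)\in\mathbb R\cup\{\infty\}$ using at most $q\ge1$ probes. It returns the first exact minimizer and costs $q$.
- A **saddle call** specifies $L(\theta,\theta')$ in the same way. It returns a minimizer of $\max_{\theta'}L(\theta,\theta')$ and costs $q$.

A *minimization learner* makes no saddle calls.

There is no restriction on the size of $\Theta$, or on the convexity or range of $L$. Minimization calls therefore include regression, cost-sensitive classification, contrastive losses, joint fits of several functions, and constrained problems such as that of OLIVE [9]. They also include exact sampling from the law proportional to $e^{-L}$, obtained by subtracting independent Gumbel variables from the losses. Target networks, boosting, and alternating best responses all yield minimization learners.

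## 3 CoverDICE

Suppose the buffer holds $n$ episodes from each of $\pi_1,\dots,\pi_{t-1}$. Put
$$D_h=\sum_{i<t}d_h^{\pi_i},\qquad \omega_h^\pi=d_h^\pi/D_h .$$
The correction $\omega_h^\pi$ may be infinite, since the buffer need not cover $\pi$. Its value where $d_h^\pi=D_h=0$ is immaterial. We work with costs $c_h(x)=1-\mathbb E[r_h\mid x]$ and $c(\pi)=H-\rho(\pi)$.

### 3.1 The Key Idea

For weights $\zeta_h$ and bounded functions $\nu_h$ with $\nu_{H+1}=0$, consider
$$J=\sum_h\big\langle\zeta_hD_h,\;c_h+P^\pi\nu_{h+1}-\nu_h\big\rangle+\mathbb E_{s\sim\beta}\,\nu_1(s,\pi(s)),$$
where $P^\pi\nu(x)=\mathbb E[\nu(s',\pi(s'))\mid x]$. The telescoping argument of [1] gives
$$J-c(\pi)=\sum_h\big\langle\zeta_hD_h-d_h^\pi,\;c_h+P^\pi\nu_{h+1}-\nu_h\big\rangle. \tag{1}$$

Taking $\nu$ to be a value function makes the second factor vanish. For optimism, it is enough to control its sign. Given a guess $\omega$ for the correction, we set
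$$\nu_h=(H+1-h)\,\mathbf 1\{\zeta_h>\omega_h\}, \tag{2}$$
and write $J(\pi,\omega,\zeta)$ for the resulting objective.

**Lemma 1.** For every $\pi$:

(a) $J(\pi,\omega^\pi,\zeta)\le c(\pi)$ for all $\zeta$ with values in $[0,1]$.

(b) $J(\pi,\omega,\min\{1,\omega^\pi\})\ge c(\pi)-H\sum_h\|(d_h^\pi-D_h)_+\|_1$ for all $\omega$.

*Proof.* We always have $0\le c_h+P^\pi\nu_{h+1}\le H+1-h$. In (a), $\nu_h=H+1-h$ where $\zeta_hD_h>d_h^\pi$, and $\nu_h=0$ where $\zeta_hD_h<d_h^\pi$. Every product in (1) is therefore nonpositive. In (b), $\zeta_hD_h=\min\{D_h,d_h^\pi\}$, and the second factor in (1) has absolute value at most $H$. ∎

### 3.2 Derivation

**Corrections to a buffer.** Fix a number of rounds $K$. With $1/0=\infty$ and $1/\infty=0$, define
$$\Omega=\Big\{\frac1{w_1+\dots+w_m}:0\le m<K,\ w_i\in\mathcal W\Big\},\qquad \mathcal Z=\{\min\{1,\omega\}:\omega\in\Omega\}.$$
Choosing $w_i=d_h^{\pi_i}/d_h^\pi$ shows that $\omega_h^\pi\in\Omega$. Also $|\Omega|\le(|\mathcal W|+1)^K$.

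**The empirical objective.** For one episode, with $\nu$ given by (2), let
$$Y=\sum_h\zeta_h(x_h)\big[1-r_h+\nu_{h+1}(s_{h+1},\pi(s_{h+1}))-\nu_h(x_h)\big],\qquad S=\sum_h\zeta_h(x_h)^2 .$$
In round $t$, CoverDICE solves
$$\min_{\pi\in\Pi,\ \omega\in\Omega^H}\ \max_{\zeta\in\mathcal Z^H}\ \hat J_t:=\frac1n\sum_{\text{buffer}}\Big(Y-\frac S2\Big)+\hat{\mathbb E}_\beta\,\nu_1(s,\pi(s)), \tag{3}$$
where $\hat{\mathbb E}_\beta$ averages over $nK$ initial states sampled in advance. It then runs the selected policy $\pi_t$ for $n$ episodes. The quadratic term of DualDICE serves here as a variance penalty. The objective does not use the identity of the policy behind any episode.

### 3.3 Theoretical Guarantees

**Theorem 1.** Suppose Assumptions 1 and 2 hold, and let $\epsilon,\delta\in(0,1)$. For suitable $n$ and $K=\widetilde O(CH^2/\epsilon)$, with probability at least $1-\delta$,
$$\frac1K\sum_{t=1}^K\rho(\pi_t)\ \ge\ \max_{\pi\in\Pi}\rho(\pi)-\epsilon .$$
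CoverDICE uses $K$ saddle calls and $\widetilde O\big(C^2H^8\epsilon^{-3}\log(|\Pi||\mathcal W|/\delta)\big)$ episodes. Its total cost is polynomial in $C$, $H$, $1/\epsilon$ and $\log(|\Pi||\mathcal W|/\delta)$.

The class $\Pi$ need not contain an optimal policy.

## 4 The Saddle Point Cannot Be Removed

**Theorem 2.** Let $k\ge1$ and $H=2k+1$. There is a distribution over instances with three actions, deterministic transitions and $2^{O(H)}$ states, with the following properties.

- Every instance satisfies Assumptions 1 and 2 with $C=9$ and $\log(|\Pi||\mathcal W|)=O(H)$, and has $\max_{\pi\in\Pi}\rho(\pi)=2/3$.
- Any minimization learner of cost at most $B$ ever receives a nonzero reward with probability at most $9B(2/3)^k$.

Exponential dependence on $H$ is also sufficient. Uniformly random actions and trajectory importance sampling estimate all values in $\Pi$ from $O(|A|^HH^2\epsilon^{-2}\log(2|\Pi|/\delta))$ episodes, by Bernstein's inequality (cf. [10]). One minimization call then selects the policy. At constant $C$, $|A|$, $\epsilon$ and $\delta$, and polynomial log-class sizes, the optimal cost is thus $2^{\Theta(H)}$ with minimization calls and polynomial with saddle calls.

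The separation persists when the assumptions of GOLF and GLOW hold simultaneously.

**Theorem 3.** Let $k\ge2$ and $H=k^2$. There are fixed classes $\Pi=\prod_h\Pi_h$, $\mathcal F=\prod_h\mathcal F_h$ and $\mathcal W$, each of log-size $O(H^2)$, and a distribution over two-action MDPs, with the following properties.

- Every MDP satisfies Assumptions 1 and 2 with $C=1100H$, and has optimal value at least $3/4$.
- In every MDP, $\mathcal F$ is Bellman complete, and $\Pi$ contains its greedy policies.
- Any minimization learner of cost at most $B$ ever receives a nonzero reward with probability at most $6B\sqrt H\,2^{-\sqrt H}$.

In both theorems the learner may execute policies outside $\Pi$. Running its output for one more episode shows that the same bounds, with that episode's cost added to $B$, apply to the expected value of the output.

**Idea of the proofs.** There are exponentially many candidate strategies. One is genuine and the rest are decoys. Each decoy has a flaw that a single member of the function class reveals. Otherwise it looks genuine unless it is followed for many consecutive steps. Minimization can find the flaw in any given decoy. Finding the candidate that has no flaw requires a second quantifier. The constructions arrange this while keeping every policy covered and every correction realizable.

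**Scope.** These are black-box bounds in the model of Section 2.2. Theorem 2 has short states, which may be shown to the learner, but needs probes to be confined to observed states. Theorem 3 has explicit classes and allows any state coordinate to be read at unit cost, but its states have $2^{\Theta(\sqrt H)}$ coordinates. As in [2, 4], coverability refers to the class $\Pi$.

## 5 Related Work

**Learning with distribution corrections.** GLOW [4] is the closest algorithm. Under Assumptions 1 and 2 it also requires a class containing $Q^*$, and it uses on the order of $\epsilon^{-4}$ episodes. Theorem 1 removes that class and improves the power of $\epsilon$, with a worse power of $H$. Our clipping, batching and potential argument follow [2, 4]. Optimism through a minimax value bound appears in Jiang and Huang [11]. Huang, Chen and Jiang [12] explore using density features in low-rank MDPs. Van der Laan and Kallus [5] evaluate a fixed policy from ratio realizability alone. The comparison sets in (2) are those of minimum-distance density estimation [13].

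**Oracle-efficient exploration.** Efficient methods related to coverability use additional resources, such as offline data [4], pushforward coverability [14], or resets [15]. Dann et al. [16] show that OLIVE cannot be implemented with standard oracles unless P = NP. Golowich, Moitra and Rohatgi [7] separate exploration from regression. Rohatgi and Foster [8] show that a richer regression oracle suffices in Block MDPs, and give a further separation for low-rank MDPs. Our bounds leave no richer loss to turn to.

Lemma 3 below adapts the certificate argument behind oracle separations at the second level of the polynomial hierarchy [17]. Our use of long delays to erase information from trajectories is inspired by Jia et al. [18].

## 6 Conclusions

Under coverability, distribution corrections suffice for exploration, and the saddle point through which they are used cannot be replaced by polynomially many risk minimizations. We leave open (1) the exact exponent in the setting of Theorem 3, (2) whether coverability of all Markov policies permits a reduction to minimization, and (3) the optimal sample complexity in Theorem 1.

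## A Pseudocode

**Algorithm 1: CoverDICE.** Inputs: $\Pi$, $\mathcal W$, $K$, $n$.

1. Sample $nK$ initial states, and start with an empty buffer.
2. For $t=1,\dots,K$, solve (3) for $(\pi_t,\omega_t)$, and add $n$ episodes of $\pi_t$ to the buffer.
3. Return a uniformly random member of $\pi_1,\dots,\pi_K$.

## B Proofs

### B.1 Proof of Theorem 1

Let $J_t$ and $D_{t,h}$ denote the population objective and buffer measure in round $t$. Put
$$\ell=\ln\frac{4|\Pi|(|\mathcal W|+1)}{\delta},\qquad \Lambda=2HK\ell\ \ge\ \ln\frac{4K|\Pi||\Omega|^{2H}}{\delta}.$$

**Statistical error.** Fix $(\pi,\omega,\zeta)$, and let $\eta=1/(2H^3)$ and $U=Y-S/2$. By Cauchy–Schwarz, $Y^2\le H^3S$ and $U^2\le4H^3S$. Since $S\le H$, we have $|\eta Y|\le1/2$ and $|\eta U|\le1$.

We use $e^{u-u^2}\le1+u$ for $|u|\le1/2$, and $e^{-u}\le1-u+u^2$ for $|u|\le1$. Conditionally on everything before the episode, these give
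$$\mathbb E e^{\eta U}\le e^{\eta\mathbb EY},\qquad \mathbb Ee^{-\eta U}\le e^{-\eta(\mathbb EY-\frac52\mathbb ES)} .$$
Apply Markov's inequality to the associated exponential supermartingales, and Hoeffding's inequality to the initial states. The classes $\Omega$ and $\mathcal Z$ do not depend on the data. A union bound therefore shows that, with probability at least $1-\delta$, for all $t,\pi,\omega,\zeta$,
$$J_t-\frac52\sum_h\langle D_{t,h},\zeta_h^2\rangle-\epsilon_{\rm stat}\ \le\ \hat J_t\ \le\ J_t+\epsilon_{\rm stat}, \tag{4}$$
where $\epsilon_{\rm stat}=2H^3\Lambda/n+H\sqrt{\Lambda/(2nK)}$.

**Error decomposition.** Let $\pi^*$ be the best policy in $\Pi$. By Lemma 1(a) and (4), the value of (3) is at most $c(\pi^*)+\epsilon_{\rm stat}$. We bound it below by evaluating $(\pi_t,\omega_t)$ at $\zeta=\min\{1,\omega^{\pi_t}\}$ and applying Lemma 1(b) and (4).

Write $d=d_h^{\pi_t}(x)$ and $D=D_{t,h}(x)$. With $0/0=0$,
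$$(d-D)_+\le\frac{d^2}{D+d},\qquad D\zeta_h(x)^2\le\frac{2d^2}{D+d}.$$
Hence
$$\rho(\pi^*)-\rho(\pi_t)\le(H+5)\sum_{h,x}\frac{d^2}{D+d}+2\epsilon_{\rm stat}. \tag{5}$$

**Putting it all together.** Let $m=C\mu_h(x)\ge d$, and ignore points where $m=0$. Then
$$\frac{d^2}{D+d}\le\frac{2md}{D+d+m}\le2m\ln\frac{D+d+m}{D+m}.$$
Summed over $t$, the right side telescopes to at most $2m\ln(K+1)$. The average of (5) is therefore at most
$$\frac{12CH^2\ln(K+1)}K+2\epsilon_{\rm stat}.$$
Choose the least $K$ that makes the first term at most $\epsilon/2$, so that $K\ge16H^2/\epsilon$. Take $n=\lceil32H^4K\ell/\epsilon\rceil$. Each term of $\epsilon_{\rm stat}$ is then at most $\epsilon/8$. The algorithm uses $2nK$ episodes, and one evaluation of $\hat J_t$ takes $O(nK^2H)$ probes. ∎

### B.2 A Lower Bound for Planted Rows

Both hard families produce data of the following form.

**Definition 2 (Row system).** Draw $j^*,y_1,\dots,y_N$ independently and uniformly from $[N]$. In each episode, every row $j\in[N]$ receives a fresh independent copy $\chi_j$ of a noise variable $\chi$. At step $h$, each row records one *visible* entry and $N$ *witness* entries, at positions $(j,y)$ for $y\in[N]$.

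- A *decoy* row $j\ne j^*$ has visible entry $O_h(\chi_j,a_{<h})$. Its witness entry at $(j,y_j)$ is $Z_h(\chi_j,a_{<h})$, and its other witness entries are zero.
- The *genuine* row $j^*$ has visible entry $O_h^*(\chi_{j^*},a_{<h})$. All its witness entries are zero.

The only reward is $R(\chi_{j^*},a_{1:H})$, paid at the end. The maps $O_h,O_h^*,Z_h,R$ are fixed. A probe returns a known function of the actions and visible entries recorded so far, and of at most $2H$ recorded witness entries that it specifies.

An action sequence *exposes* $\chi$ if it gives $R\ne0$, or gives $O_h\ne O_h^*$ for some $h$.

**Lemma 3.** Suppose every fixed action sequence exposes $\chi$ with probability at most $p$. Then a minimization learner of cost at most $B$ receives a nonzero reward with probability at most
$$B\left(p+\sqrt{\frac{H\ln|A|}{2N}}+\frac{4H}N\right).$$

*Proof.* Couple the real run to a *null run* that has the same learner seed, noise and indices $y_j$. In the null run, row $j^*$ is also a decoy and all rewards are zero. Halt it if it would exceed cost $B$.

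Say that a run *inspects* a position if it reads a witness entry there, either by a direct probe or while evaluating a loss at the minimizer that is returned. Evaluations at other parameters do not count. Each run inspects at most $2HB$ positions. Let $P=(j^*,y_{j^*})$, and consider three events.

1. *The null run inspects $P$.* The null run is independent of $j^*$, so this has probability at most $2HB/N$.
2. *The real run inspects $P$.* Given $j^*$, the real run is independent of $y_{j^*}$, so the same bound holds.
3. *In some episode of the null run, the actions expose $\chi_{j^*}$.* Unfinished episodes are completed by a fixed action.

To bound the third event, fix an episode. For each action sequence, the fraction of exposed rows is an average of $N$ independent indicators with mean at most $p$. By Hoeffding's maximal inequality, its maximum over all $|A|^H$ sequences has expectation at most $p+\sqrt{H\ln|A|/(2N)}$. The index $j^*$ is independent of the noise and the null run. This expression therefore bounds the probability for that episode, however its actions are chosen.

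Suppose none of the three events occurs. We prove by induction that the learner receives the same answers in both runs. If it has done so thus far, it has taken the same actions. All rewards are then zero, and the recorded entries agree outside $P$. In particular, the next direct probe has the same answer.

Now consider a minimization call. Let $L$ and $L'$ be its losses in the null and real runs, with returned minimizers $\theta$ and $\theta'$. The evaluation of $L(\theta)$ avoids $P$, so it proceeds identically on the real data. Thus $L(\theta)=L'(\theta)$, and likewise $L'(\theta')=L(\theta')$. It follows that
$$L(\theta)\le L(\theta')=L'(\theta')\le L'(\theta)=L(\theta).$$
Both parameters minimize both losses, so the tie-breaking rule gives $\theta=\theta'$. The runs coincide, and the real run receives no reward. ∎

### B.3 Proof of Theorem 2

**Dynamics.** Let $A=\{0,1,2\}$ and $N=4^k$. Each episode has a fixed context $\xi$, drawn uniformly from $[N]$. For $h\le k+1$, the state is $(h,\xi,b_h)$, where $b_1$ is uniform on $A$ and $b_{h+1}=a_h$. For $h>k+1$, the state is $(h,\xi,a_{k+1},\dots,a_{h-1})$.

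For every row $j$ and context $\xi$, independently draw:

- uniform permutations $\sigma_1,\dots,\sigma_k$ of $A$;
- a uniform *marker* $m_1\in A$, which moves according to $m_{h+1}=\sigma_h(m_h)$;
- a uniform *password* in $A^k$.

The reward is 1 if $a_{k+1}=1$ and the last $k$ actions spell the password of $(j^*,\xi)$. Otherwise it is 0.

**Policies.** Let $\Pi=\{\pi_1,\dots,\pi_N\}$, where $\pi_j$ uses the objects drawn for $(j,\xi)$.

- At step $h\le k$, it plays $\sigma_h(b_h)$. The exception is that a decoy plays $m_2$ at step 1, regardless of $b_1$.
- At step $k+1$, it plays 0 if $b_{k+1}=m_{k+1}$, and 1 otherwise.
- Afterwards, it spells its password if $a_{k+1}=1$, and plays 0 otherwise.

A decoy policy tracks its marker from step 2, so it ends on the all-zero path. The genuine policy meets its marker only if $b_1=m_1$, so its value is $2/3$.

**Coverability.** For $h\le k+1$, the uniform law on $(\xi,b,a)$ covers every policy with $C=9$. At later steps, $\Pi$ uses just two state-action pairs per context, so $C=2$ suffices.

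**Realizability.** For $2\le h\le k+1$, let $z_{j,y}(s)=\mathbf 1\{b_h=m_h\}$ if $j\ne j^*$ and $y=y_j$. Set $z_{j,y}=0$ in all other cases. The scaled occupancy $Nd_h^{\pi_j}$ is as follows.

| Step | $j$ genuine | $j$ a decoy |
|---|---|---|
| $h=1$ | $\frac13\mathbf 1\{a=\pi_j(s)\}$ | $\frac13\mathbf 1\{a=\pi_j(s)\}$ |
| $2\le h\le k+1$ | $\frac13\mathbf 1\{a=\pi_j(s)\}$ | $z_{j,y_j}(s)\mathbf 1\{a=\pi_j(s)\}$ |
| $h>k+1$ | $\frac13\mathbf 1\{\text{zero path}\}+\frac23\mathbf 1\{\text{password path of }j\}$ | $\mathbf 1\{\text{zero path}\}$ |

Let $\mathcal G$ contain the genuine formula for every $j$, and the decoy formula for every $(j,y)$, with $y$ in place of $y_j$. Let $\mathcal W$ consist of all quotients of members of $\mathcal G$, with $0/0=0$. Assumption 2 holds, $|\mathcal W|\le(N+N^2)^2$, and a probe reads at most two witness entries.

**Reduction to a row system.** We may assume $B\le2^k$, since otherwise the theorem is trivial. Two episodes then share a context with probability at most $B^2/N\le B2^{-k}$. Condition on distinct contexts, and include the contexts and the values $b_1$ in the learner's seed.

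Within an episode, probes see each permutation at only one input. For a given row, let $o_h=\pi_j(s_h)$ and $z_h=\mathbf 1\{b_h=m_h\}$, except that we set $z_1=1$ for a decoy.

For $h\le k$, the action $o_h$ is uniform given the past. If $z_h=1$, the marker moves to $o_h$. Otherwise it moves uniformly to one of the other two positions, and no probe reveals which before $a_h$ is chosen. The process can therefore be generated from independent uniform actions $o_h$ and fair bits $e_h$ by
$$z_{h+1}=\begin{cases}z_h,&a_h=o_h,\\(1-z_h)e_h,&a_h\ne o_h.\end{cases}$$
A decoy starts from $z_1=1$, and the genuine row from $z_1\sim\mathrm{Bernoulli}(1/3)$. The visible entries are $o_1,\dots,o_k$, then $1-z_{k+1}$, and then the password letters. This is a row system.

Any step with $a_h\ne o_h$ and $e_h=0$ makes the genuine and decoy versions coincide from then on. For a fixed action sequence, such steps occur independently with probability $1/3$. The sequence matches the password with probability $3^{-k}$. We may thus take $p=(2/3)^k+3^{-k}$.

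Adding the probability of a repeated context to the bound of Lemma 3 gives
$$B\Big((2/3)^k+3^{-k}+(\sqrt H+1)2^{-k}+4H4^{-k}\Big)\le9B(2/3)^k .\qquad∎$$

### B.4 Proof of Theorem 3

**Dynamics.** Let $A=\{0,1\}$, $N=4^k$ and $\alpha=1/(4k)$. Divide the horizon into $k$ stages of $k$ steps, so that step $h$ lies in stage $\tau(h)=\lceil h/k\rceil$.

Row $j$ carries an *alive* bit $v_j$, a *doom* bit $u_j$, and a *key* $o_j$. Keys are independent fair bits, redrawn at every step. Initially every row is alive, decoys have $u=1$, and the genuine row has $u\sim\mathrm{Bernoulli}(\alpha)$. Define
$$\kappa_h=\mathrm{Bernoulli}(2^{-\tau(h)})\otimes\mathrm{Bernoulli}(\alpha).$$
Under action $a$ at step $h$, the rows update independently as follows.

- If $a\ne o_j$, the row *resets*: $(v_j,u_j)$ is drawn from $\kappa_{h+1}$.
- If $a=o_j$ and $k\nmid h$, the row is unchanged.
- If $a=o_j$ and $k\mid h$, the row *passes a gate*. First $v_j$ becomes $v_j(1-u_j)$. Then $u_j$ becomes 1 for a decoy, and a fresh $\mathrm{Bernoulli}(\alpha)$ bit for the genuine row.

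The state consists of $h$, all pairs $(o_j,v_j)$, and all witness bits
$$z_{j,y}=u_j\mathbf 1\{j\ne j^*,\ y=y_j\}.$$
The only reward is $v_{j^*}$ at step $H$.

The genuine doom bit is not part of the state. Its conditional law given the observed history is always $\mathrm{Bernoulli}(\alpha)$, because it is redrawn whenever it is used. The observed process is therefore an MDP. Always playing $o_{j^*}$ earns $(1-\alpha)^{k-1}\ge3/4$.

**Hardness.** This MDP is a row system with visible entries $(o_j,v_j)$. Fix an action sequence. Except with probability $k2^{1-k}$, a row resets on at least one of the $k-1$ internal transitions of every stage.

On this event, its genuine and decoy versions reach each gate with the same $(v,u)$, so their visible entries always agree. The final alive bit is then a reset draw, which equals 1 with probability $2^{-k}$. Hence we may take $p=(2k+1)2^{-k}$. Every function defined below reads at most $2H$ witness bits, so Lemma 3 gives the bound $6Bk2^{-k}$. It remains to verify the assumptions.

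**Policies and Bellman completeness.** Let $\Pi_h$ contain every Boolean function of $(o_j,v_j,z_{j,y})$, for every $(j,y)$. Then $|\Pi_h|\le256N^2$. We say that such a rule *reads* row $j$. Let
$$\mathcal F_h=\{g(o_j,v_j,z_{j,y},a):j,y\in[N],\ g\in G_h\},$$
where $G_H$ contains only $g(o,v,z,a)=v$, and the other sets $G_h$ are defined recursively as follows.

Take a member of $\mathcal F_{h+1}$ indexed by $(j,y,g)$. Its Bellman backup is a function of $(o_j,v_j,z_{j,y_j},a)$. That function depends only on $h$, $g$, and which of three cases holds: $j$ is genuine; $j$ is a decoy and $y=y_j$; or $j$ is a decoy and $y\ne y_j$. Put all three functions into $G_h$.

The class $\mathcal F$ is then Bellman complete in every instance, and $|\mathcal F_h|\le3^HN^2$. Its greedy policies, with ties broken toward action 0, belong to $\Pi$.

**Product form and realizability.** Suppose that at each step the action is either uniformly random or chosen by a rule in $\Pi_h$. For all rows not read at that step, the events $\{a=o_j\}$ are independent fair coins. They are also independent of all pairs $(v,u)$ and of the key that is read. By induction, the pairs $(v_j,u_j)$ are independent across rows at every step.

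In $d_h^\pi/d_h^{\pi'}$, the rows read by neither policy therefore cancel. At most $2H$ rows remain. The ratio is determined by $h$, $\pi$, $\pi'$ and, for each remaining row, either its index $y_j$ or the fact that it is genuine. Let $\mathcal W$ contain all the resulting functions. Assumption 2 holds, and
$$|\mathcal W|\le H|\Pi|^2(N+1)^{2H}.$$

**Coverability of one decoy.** Let $\bar\lambda_h$ be the law of a decoy's pair $(v,u)$ under uniform actions. We claim that its law $\lambda_h$ under any method of choosing actions satisfies
$$\lambda_h\le M\bar\lambda_h,\qquad M=24H. \tag{6}$$
The two laws coincide at $h=1$. For $h\ge2$ we have $\bar\lambda_h\ge\kappa_h/2$.

A decoy cannot survive two consecutive gates without a reset, nor can it survive the first gate without one. To be alive in stage $\tau\ge2$, it must have drawn $v=1$ at a reset into stage $\tau-1$ or $\tau$. Thus $\lambda_h(v=1)\le3k2^{-\tau(h)}$, a bound that holds trivially in stage 1.

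For either value of $u$, we have $\kappa_h(1,u)\ge\alpha2^{-\tau(h)}$ and $\kappa_h(0,u)\ge\alpha/2$. This proves (6), since $6k/\alpha=24H$.

**Coverability of all rows together.** A policy may read a different row at every step, so we must control a product of ratios. Let $i_0=\lceil\log_2(2M)\rceil$. Given $\pi\in\Pi$ and $h$, form $\tilde\pi$ by making the last $\min\{i_0,h-1\}$ actions before step $h$ uniform. The state marginals satisfy
$$d_h^\pi(s)\le2^{i_0}d_h^{\tilde\pi}(s)\le4M\,d_h^{\tilde\pi}(s).$$

Under $\tilde\pi$, a decoy that is not read before step $h$ has law $\bar\lambda_h$. Now consider a decoy last read at step $h-1-i$, so that $i\ge i_0$.

It avoids resetting in the following $i$ steps with probability $2^{-i}$. Conditional on this, its law is the one obtained by playing its key at those steps, which satisfies (6). If it does reset, its earlier value is forgotten. The contribution of that event is then the same as under uniform actions, and so is at most $\bar\lambda_h$. Its law is therefore at most $(1+M2^{-i})\bar\lambda_h$.

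Different rows have different values of $i$. The product of these factors is thus at most
$$\prod_{i\ge i_0}(1+M2^{-i})\le\exp(M2^{1-i_0})\le e .$$
Let $\mu_h$ draw the decoy pairs independently from $\bar\lambda_h$, and draw $v_{j^*}$, the keys and the action uniformly. The bit $v_{j^*}$ and the action each contribute a factor of at most 2. Hence
$$d_h^\pi\le16eM\,\mu_h\le1100H\,\mu_h ,$$
which is Assumption 1. ∎
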